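# Memory Threshold for Exact Recovery in the Dynamic Binary Censored Block Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the dynamic binary censored block model, knowing the previous labels can make exact recovery possible when one snapshot is not enough. This paper determines how much of the past must be stored to obtain this gain. Let labels flip with probability $n^{-\alpha}$, and let $I<1$ be the error exponent of one snapshot. Whenever the previous labels put the model above the recovery threshold, the least memory carried between snapshots is asymptotically $\beta^* n^{1-\alpha}\ln n$ nats for $\alpha\le I$, and $\kappa n^{1-I}/\sqrt{\ln n}$ nats for $\alpha>I$, with explicit constants. A polynomial-time algorithm that sees only the graphs attains these values. Below them the success probability vanishes, even if the memory is computed from the true past labels. The optimal error exponent is also found. It grows continuously with the memory in the first regime and jumps in the second.**

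***Index Terms*—Community detection, dynamic censored block model, memory constraints, source coding with side information, strong converse**

## I. Introduction

The censored block model (CBM) describes the recovery of two communities from noisy comparisons along the edges of a random graph. For one graph of logarithmic degree, exact recovery has a sharp threshold, which semidefinite programming attains [2], [3]. Sufficiently reliable side information on each node lowers such thresholds [4], [5].

In an evolving network, the past supplies this side information. Zahedi Moghaddam, Esmaeili, and Nosratinia [1] found the exact recovery threshold of a CBM with Markov labels, for an estimator that is given the previous label vector. Chen, Liu, and Ma [6] found optimal error exponents in a related multilayer model where all layers are available together. Both works use data about every node from outside the graph being clustered.

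Resource limits have been studied for static graphs. Yun, Lelarge, and Proutiere [7] gave memory-limited algorithms for almost exact recovery from a stream of adjacency columns. Gadde *et al.* [8] gave sublinear upper and lower bounds on the number of label queries needed for exact recovery below the threshold. Those queries are chosen after the graph is seen, and their answers are current. A memory, in contrast, must be written before it is known which nodes will be ambiguous, and it is partly out of date when it is read.

This paper asks how many of the $n$ bits handed to the estimator of [1] are needed, and answers with the leading constant. To our knowledge, the question has not been studied. The answer is always polynomially smaller than $n$. When labels change quickly, it is strictly smaller than the Slepian–Wolf cost [9] of reconstructing the previous labels. The problem resembles source coding with a helper [10], but here the rate vanishes polynomially and the errors are governed by rare nodes.

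Section II defines the model. Section III states the memory threshold, and Section IV extends it to error exponents. Section V contains the proofs, and Section VI concludes.

## II. Model and Settings

Fix $a>0$, $\xi\in(0,1/2)$, and $\alpha>0$. Let $p=a\ln n/n$ and $\epsilon=n^{-\alpha}$. The vector $g(0)$ is uniform on $\{\pm1\}^n$, and at each step every label flips independently with probability $\epsilon$. Snapshot $t\ge1$ is the symmetric matrix with zero diagonal and entries
$$A_{ij}(t)=g_i(t)g_j(t)W_{ij}(t).$$
The $W_{ij}(t)$, $i<j$, are independent of each other and of the labels. Each is a copy of a variable $W$ that equals $+1,-1,0$ with probabilities $p(1-\xi),\ p\xi,\ 1-p$.

A *tracker with memory $B$* has a state $M(t)$ taking at most $e^B$ values, with $M(0)$ constant. At time $t$ it computes an estimate $\hat g(t)$ and the state $M(t)$ from $M(t-1)$, $A(t)$, and fresh randomness. It knows $t$ and the parameters, but cannot reread earlier snapshots or outputs. Work space within a step is not counted. Its number of errors is
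$$N(t)=\min_{\pm}d_H\big(\hat g(t),\pm g(t)\big),$$
where $d_H$ is Hamming distance.

Define
$$L=\ln\frac{1-\xi}{\xi},\qquad v=2a\sqrt{\xi(1-\xi)},\qquad I=a-v,\qquad D=a(1-2\xi)L,$$
and
$$\Lambda(\lambda)=a-v\cosh\big((\lambda-\tfrac12)L\big),\qquad \mu(b)=\max_{0\le\lambda\le1}\{\lambda b+\Lambda(\lambda)\}.$$
The function $\Lambda$ is concave and symmetric about $1/2$, with $\Lambda(1)=0$ and $\Lambda'(1)=-D$. Hence $I\le D/2$, and $\mu$ is continuous and strictly increasing on $[0,\infty)$, with $\mu(0)=I$ and $\mu(b)\ge b$. For $0\le b\le D$, the maximum may be taken over all real $\lambda$. For $b\ge D$, $\mu(b)=b$.

One snapshot suffices for exact recovery if $I>1$ [3]. When $g(t-1)$ is revealed, the threshold is $\mu(\alpha)=1$ [1], [5]. (This is the condition of [1] with its $C_1$ read as $L$ and, as in its proofs, $1-\eta=n^{-\alpha}$.) We assume $I<1$ throughout.

## III. Analysis of the Memory Required for Exact Recovery

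Let $\beta^*>0$ solve $\mu(\beta^*)=1$. Define
$$\varphi(k)=\ln(1+e^{-Lk}),\qquad \kappa=\frac1{\sqrt{2\pi v}}\sum_{k\in\mathbb Z}e^{Lk/2}\varphi(k),\qquad h_n=\frac{\kappa\, n^{-I}}{\sqrt{\ln n}},$$
and
$$B_n^*=\begin{cases}\beta^*\,n^{1-\alpha}\ln n&\text{when }\alpha\le I\quad\text{(fast regime)},\\[2pt] n h_n&\text{when }\alpha>I\quad\text{(slow regime)}.\end{cases}$$
Let $t_n=\lceil 2\ln^2n\rceil$.

**Theorem 1.** *Suppose $\mu(\alpha)>1$, and fix $\delta>0$. There are a constant $c>0$ and a tracker, running in polynomial time per snapshot, such that for all large $n$ its memory is at most $(1+\delta)B_n^*$ and*
$$\sup_{t\ge t_n}\mathbb P\big(N(t)>0\big)\le n^{-c}.$$

*Proof.* See Section V-A. □

**Theorem 2.** *Suppose $\mu(\alpha)>1$, and fix $\delta\in(0,1)$. Every sequence of trackers with memory at most $(1-\delta)B_n^*$ satisfies*
$$\sup_{t\ge1}\mathbb P\big(N(t)=0\big)\to0.$$
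*This holds even if $M(t-1)$ is an arbitrary randomized function of all true labels and snapshots up to time $t-1$.*

*Proof.* See Section V-B. □

In the fast regime, a typical pattern of flips has probability $\exp(-(\alpha+o(1))n^{1-\alpha}\ln n)$, and the pattern is independent of $(g(t),A(t))$. Reconstructing $g(t-1)$ at time $t$ therefore takes at least $(\alpha-o(1))n^{1-\alpha}\ln n$ nats. Since $\beta^*<\alpha$, a tracker with nearly minimal memory recovers the current labels while being unable to reconstruct those it recovered one step earlier.

## IV. Generalization to Error Exponents

Let $\mathcal E_n(B)$ be the infimum of $\sup_{t\ge t_n}\mathbb E N(t)$ over trackers with memory $B$. The next two results do not assume $\mu(\alpha)>1$.

**Theorem 3.** *If $\alpha\le I$, then for every fixed $\beta>0$,*
$$\mathcal E_n\big(\beta n^{1-\alpha}\ln n\big)=n^{1-\mu(\min\{\beta,\alpha\})+o(1)}.$$

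**Theorem 4.** *If $\alpha>I$, then for every fixed $\gamma\ge0$,*
$$\mathcal E_n(\gamma nh_n)=\begin{cases}n^{1-I+o(1)}&\text{when }\gamma<1,\\ n^{1-\mu(\alpha)+o(1)}&\text{when }\gamma>1.\end{cases}$$

*Proof.* See Section V-C for both theorems. □

Theorem 3 gives the threshold function of [1] a second meaning. For $\beta<\alpha$, a memory of $\beta n^{1-\alpha}\ln n$ nats yields the same exponent as a complete previous label vector with flip probability $n^{-\beta}$.

### A. Example: $a=2$ and $\xi=0.1$

Here $I=0.8$, $\beta^*\approx0.376$, and $\kappa\approx1.04$. For $\alpha=0.75$, exact recovery needs about $0.376\,n^{1/4}\ln n$ nats, roughly half the entropy of one step of flips. For $\alpha=1$, it needs about $1.04\,n^{1/5}/\sqrt{\ln n}$ nats. As the memory crosses the latter value, the optimal expected number of errors falls from about $n^{0.2}$ to about $n^{-0.385}$.

## V. Proofs

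Below, "w.h.p." means with probability $1-o(1)$, and $\operatorname{sgn}0=1$.

### A. Proof of Theorem 1

A *score* is a sum of $n-O(n/\ln^2n)$ copies of $W$ and $O(n/\ln^2n)$ copies of $-W$, all independent. Estimates for scores are uniform once these implied constants are fixed.

**Lemma 1.** *Let $S$ be a score. For each fixed $k\in\mathbb Z$,*
$$\mathbb P(S=k)=(1+o(1))\frac{e^{Lk/2}\,n^{-I}}{\sqrt{2\pi v\ln n}},\tag{1}$$
*and the upper bound holds uniformly in $k$. For fixed $b\ge0$,*
$$\mathbb P(LS\le-b\ln n)+n^{-b}\,\mathbb P(LS\le b\ln n)=O(n^{-\mu(b)}).\tag{2}$$
*If $0\le b\le D$, then also*
$$\mathbb P(LS\le-b\ln n)\ge n^{-\mu(b)-o(1)}.\tag{3}$$

*Proof.* We have $\mathbb Ee^{-zLW}=1-\Lambda(z)\ln n/n$. Therefore, uniformly on bounded sets of complex $z$,
$$\mathbb Ee^{-zLS}=\big(1+O(1/\ln n)\big)\,n^{-\Lambda(z)}.$$
Fourier inversion along $z=1/2+\mathrm iu/L$ gives
$$e^{-Lk/2}\,\mathbb P(S=k)=\frac{n^{-I}}{2\pi}\int_{-\pi}^{\pi}e^{\mathrm iuk}\,n^{-v(1-\cos u)}\big(1+O(1/\ln n)\big)\,du.$$
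Laplace's method gives (1), and taking absolute values gives the uniform bound.

For (2), let $\lambda$ attain $\mu(b)$. Apply Chernoff's bound with $z=\lambda$ to the first term and $z=1-\lambda$ to the second.

Finally, $-LS/\ln n$ has the finite, differentiable limiting log-moment generating function $-\Lambda$ at speed $\ln n$. The Gärtner–Ellis theorem gives (3). □

By (1) and dominated convergence,
$$\mathbb P(S\le0)=O(h_n),\qquad \mathbb E\varphi(S)=(1+o(1))h_n,\qquad \mathbb E\big[\varphi(S)^2e^{\varphi(S)/4}\big]=O(h_n).\tag{4}$$
Also, if a random sign $\nu$ is independent of $S$, then
$$\mathbb P(LS+b\nu\ln n\le0)\le\mathbb P(LS\le-b\ln n)+\mathbb P(\nu=-1)\,\mathbb P(LS\le b\ln n).\tag{5}$$

**Lemma 2.** *Fix $K>0$. From a snapshot restricted to a given set of $n'\ge n/2$ nodes, their labels can be estimated in polynomial time with $O(n/\ln^2n)$ errors up to sign, except with probability $O(n^{-K})$.*

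*Proof.* We use [11, Theorem 5]. For $p=\Theta(\ln n/n)$, it states that a symmetric zero-diagonal matrix with independent $[0,1]$-valued entries of mean at most $p$ is within $O_K(\sqrt{np})$ of its mean in spectral norm, except with probability $n^{-K}$.

Let $\theta=n'p(1-2\xi)$. Applying this result to the positive and negative parts of $A$ gives
$$\|A-(\theta/n')gg^T\|=O(\sqrt{\ln n}).$$
By the Davis–Kahan theorem, the sign vector $x$ of the leading eigenvector satisfies $\|x-g\|^2=O(n/\ln n)$, after possibly replacing $g$ by $-g$. Output $\operatorname{sgn}(Ax)$.

Since $|\langle g,x-g\rangle|=\|x-g\|^2/2$, we have $\|A(x-g)\|=O(\sqrt n)$. Thus only $O(n/\ln^2n)$ coordinates of $A(x-g)$ have magnitude at least $\theta/2$. Every other wrong coordinate satisfies $\sum_jW_{ij}\le\theta/2$.

For a given set of $s=\lceil n/\ln^2n\rceil$ nodes, Bernstein's inequality applied to the sum of their rows shows that all satisfy this inequality with probability $e^{-\Omega(s\ln n)}$. There are only $e^{O(s\ln\ln n)}$ such sets. □

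**Lemma 3** (BCH syndrome sketch; see [12])**.** *A vector $x\in\{\pm1\}^\ell$ has a sketch of at most $r\lceil\log_2(\ell+1)\rceil$ bits from which it can be recovered given any vector within distance $r$ of $x$. Encoding and decoding take polynomial time.*

Sketching the products $x_jx_{j+1}$ with radius $2r$ allows recovery of $x$ up to sign from any vector within distance $r$ of $x$ or $-x$.

#### 1) Reduction to independent nodes

We use the hold-out technique of static community detection [13], [14]. Cover $[n]$ by $\lceil n/m\rceil$ groups of exactly $m\le n/\ln^2n$ nodes, allowing the last group to overlap another. For each group $V$, apply Lemma 2 to its complement to obtain $\tilde g^V(t)$. For $i\in V$, put
$$s_i(t)=\sum_{j\notin V}A_{ij}(t)\tilde g^V_j(t),\qquad u_i(t)=\operatorname{sgn}s_i(t).$$

To analyze $V$, condition on all labels outside $V$ and all edges with both ends outside $V$. Suppose Lemma 2 succeeded for $V$ in the last $t_n$ steps. At these times,
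$$s_i(t)=\bar g_i(t)S_i(t),\qquad \bar g_i(t)=\sigma(t)g_i(t).$$
Here $\sigma(t)$ is the global sign of $\tilde g^V(t)$, which the conditioning fixes. The $S_i(t)$ are scores, independent of each other and of the labels in $V$.

Each group will produce an estimate $x(t)$ of $\bar g(t)$. Multiply it by the sign of the inner product of $\tilde g^V(t)$ with the first group's preliminary estimate, on their common domain. When Lemma 2 succeeds, this gives all groups the same global sign, and their estimates form $\hat g(t)$.

Fix $K>\mu(\alpha)+2$. Each output will involve $O(nt_n)$ exceptional events, each of probability $O(n^{-K})$. Together they contribute $o(n^{1-\mu(\alpha)})$ to $\mathbb EN(t)$. When a decoding step fails, the tracker continues with an arbitrary vector.

#### 2) The fast regime

Fix $0<b<\alpha\le I$ and $\delta'>0$. Let
$$w=2\lceil n^{\alpha-b}\rceil,\qquad \ell=\lceil n^\alpha\ln^2n/w\rceil=n^{b+o(1)},\qquad m=\ell w\sim n^\alpha\ln^2n.$$
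Split each group into $\ell$ blocks $J$ of size $w$, and define the parities $c_J(t)=\prod_{j\in J}u_j(t)$. The group stores only the sketch of $(c_J(t))_J$ with radius $r=\lceil(1+\delta')\ln^2n\rceil$. The total memory is at most
$$(1+\delta'+o(1))\,b\,n^{1-\alpha}\ln n.\tag{6}$$

Call $j$ *irregular* if $g_j(t)\ne g_j(t-1)$, or $S_j(t-1)\le0$, or $S_j(t)\le0$. These events are independent across nodes. By (4), each has probability at most $\epsilon+O(h_n)=(1+o(1))\epsilon$, including when $\alpha=I$. A group therefore has more than $r$ irregular nodes with probability $e^{-\Omega(\ln^2n)}$.

Because $w$ is even, the signs $\sigma$ cancel from the parities. A block with no irregular node thus has $c_J(t)=c_J(t-1)$. Outside the exceptional event, Lemma 3 recovers all the old parities from the new ones.

For $i\in J$, set
$$y_i=c_J(t-1)\prod_{j\in J\setminus\{i\}}u_j(t),\qquad x_i(t)=\operatorname{sgn}\big(Ls_i(t)+b\,y_i\ln n\big).$$
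The sign $y_i\bar g_i(t)$, defined using the correct value of $c_J(t-1)$, is independent of $S_i(t)$. It is $+1$ unless $J$ contains an irregular node, which has probability $O(w\epsilon)=O(n^{-b})$. By (2) and (5),
$$\mathbb EN(t)=O(n^{1-\mu(b)}).\tag{7}$$

If $\mu(\alpha)>1$, choose $b\in(\beta^*,\alpha)$ and $\delta'$ with $(1+\delta')b<(1+\delta)\beta^*$. Markov's inequality proves Theorem 1 in this regime.

#### 3) The slow regime

Let $\alpha>I$, and fix $\delta'>0$. Choose an integer $r_0>K/(\alpha-I)$ and an odd integer $q\ge2\alpha/I$. Let $T=\lceil\ln^2n\rceil$ and
$$m=\lceil C\ln n/h_n\rceil=n^{I+o(1)},$$
where $C$ is a large constant chosen below. We first describe the recursion and then compress its state.

To *align* a vector at time $t$ means to choose its global sign so that its inner product with $u(t)$ is nonnegative. Each group keeps a reference vector $y(t)$, initially arbitrary. At time $t$ it aligns $y(t-1)$ and computes
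$$x_i(t)=\operatorname{sgn}\big(Ls_i(t)+\alpha\,y_i(t-1)\ln n\big).$$
Ordinarily $y(t)=x(t)$. The $k$-th group is *refreshed* when $t\equiv k\pmod T$ and $t\ge q$. At a refresh, $y(t)$ is instead the coordinatewise majority of the aligned vectors $u(t-q+1),\dots,u(t)$.

Consider the *ideal run* starting at the last refresh before the output time. In this run, all needed vectors are available, and a vector from time $t'$ is aligned by multiplication by $\sigma(t')\sigma(t)$. The nodes of a group then evolve independently.

Let $\omega(t)=\max_i\mathbb P(y_i(t)\ne\bar g_i(t))$. At a refresh,
$$\omega(t)\le q\epsilon+O(h_n^{q/2})=O(\epsilon).$$
At other times, (2), (5), and $\mu(\alpha)\ge\alpha$ give $\omega(t)\le\omega(t-1)+O(\epsilon)$. Thus $\omega(t)=O(T\epsilon)$ throughout. A second application of (2) and (5) gives
$$\mathbb P\big(x_i(t)\ne\bar g_i(t)\big)=O(Tn^{-\mu(\alpha)}).\tag{8}$$

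At each step of the ideal run, the following hold except with probability $O(n^{-K})$.

- **(a)** The aligned $y(t-1)$ differs from $\bar g(t)$ in at most $r_0$ places. Indeed, the failure probability is $O((mT\epsilon)^{r_0+1})$.
- **(b)** The vector $u(t)$, and each aligned vector used in a refresh, differs from $\bar g(t)$ in $O(\ln n)$ places. This follows from Chernoff's bound, since each coordinate is wrong with probability $O(h_n)$.
- **(c)** The cost $\Phi_t(z)=\sum_{i\in V}\varphi(z_is_i(t))$ satisfies $\Phi_t(\bar g(t))\le(1+\delta')C\ln n$.

To prove (c), use (4) to choose a small $\theta>0$, independent of $C$, such that
$$\mathbb Ee^{\theta\varphi(S)}\le\exp\big(\theta(1+\delta'/2)h_n\big).$$
The failure probability is then $O(n^{-\theta\delta'C/2})$, which suffices for large $C$. On (a) and (b), the actual alignment rule agrees with the ideal one.

*Storing the refresh data.* During the $q-1$ steps before a refresh, the group stores sign-invariant sketches of its vectors $u$, with radius $O(\ln n)$. By (b), they can be decoded at the refresh. They occupy $O(\ln^2n)$ nats per group, and only a fraction $O(1/T)$ of the groups hold them at once. Their total size is $O(n/m)=o(nh_n)$.

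*Storing the reference vector.* Since $e^{-\varphi(k)}+e^{-\varphi(-k)}=1$, we have $\sum_ze^{-\Phi_t(z)}=1$. At most $n^{(1+\delta')C}$ vectors therefore meet the bound in (c). Depth-first search lists them in polynomial time, because the cheapest completion of any prefix is given by $u(t)$.

Let $\mathcal L(t)$ consist of all vectors within distance $r_0$ of one of them or its negative. Then $|\mathcal L(t)|\le2n^{(1+\delta')C+r_0}$, and (a) and (c) imply $y(t-1)\in\mathcal L(t)$.

Take a finite field of size between $Q$ and $2Q$, where $Q=n^{(1+\delta')C+r_0+K+1}$. At each step, draw a uniform field element $\zeta$ and store it once. Each group stores the fingerprint
$$\sum_{j=1}^m\mathbf 1\{y_j=-1\}\,\zeta^j$$
of its reference vector. Two distinct vectors collide with probability at most $m/Q$, and the ideal run is independent of $\zeta$. The fingerprint therefore identifies $y(t-1)$ within $\mathcal L(t)$, except with probability $O(n^{-K})$.

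A refresh does not use the old reference vector. By induction from that refresh, the actual and ideal runs coincide outside the listed events. Taking $C\ge(r_0+K+1)/\delta'$ and using (8), we obtain for $t\ge t_n$
$$B\le(1+2\delta'+o(1))\,nh_n,\qquad \mathbb EN(t)\le n^{1-\mu(\alpha)+o(1)}.\tag{9}$$
Choosing $\delta'<\delta/2$ completes the proof of Theorem 1. □

### B. Proof of Theorem 2

Write $X=g(t-1)$, $Y=g(t)$, $M=M(t-1)$, and $A=A(t)$. Let $Z_i=\mathbf 1\{X_i\ne Y_i\}$ and $d_i=\sum_jW_{ij}(t)$. We use only that $X$ is uniform, that $M$ has at most $e^B$ values, and that $(X,M)$, $Z$, and $W(t)$ are independent. All bounds are therefore uniform over $t$ and over the ways of forming $M$.

Let $Y^F$ denote $Y$ with the coordinates in $F$ flipped. Define
$$\pi_i=\frac{\mathbb P(Y^{\{i\}}\mid M)}{\mathbb P(Y\mid M)},\qquad R_i=\frac{\mathbb P(Y^{\{i\}}\mid M,A)}{\mathbb P(Y\mid M,A)}=\pi_ie^{-Ld_i},$$
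where each probability is the conditional mass function of $Y$ evaluated at the indicated vector.

The next lemma is the main step. A memory that predicts most labels confidently from the other labels also helps to locate the flips, and it must pay for each flip. The idea of summing such single-coordinate information comes from the area theorem of coding theory [15]. Here we need a high-probability statement at vanishing noise.

**Lemma 4.** *Let $0<\beta<b<\alpha<1$ and $B\le\beta n\epsilon\ln n$. There is $c>0$ such that, w.h.p., at least $cn$ indices satisfy $\pi_i\ge n^{-b}$.*

*Proof.* Fix $b'\in(\beta,b)$. Let
$$H_i=(Y_1,\dots,Y_i,X_{i+1},\dots,X_n),$$
and let $f_i$ be its conditional mass function given $M$.

Except with probability $1/n$, the observed value of $M$ has probability at least $e^{-B}/n$. In that case $f_0(X)\le2^{-n}e^Bn$. Also, $f_n(Y)\ge2^{-n}/n$ except with probability $1/n$. Hence, w.h.p.,
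$$\ln f_0(X)-\ln f_n(Y)\le B+2\ln n.\tag{10}$$

Let $\rho_i$ be the posterior odds against the true value of $X_i$ given $(M,Y_{<i},X_{>i})$. Summing over the two values of $X_i$ shows that $\mathbb E\rho_i\le1$. Moreover, $\rho_i$ is a function of $(M,X,Z_{<i})$. Since $H_i$ and $H_{i-1}$ share all coordinates other than $i$,
$$\frac{f_i(H_i)}{f_{i-1}(H_{i-1})}=\begin{cases}1-\epsilon+\epsilon\rho_i&\text{when }Z_i=0,\\ \epsilon+(1-\epsilon)\rho_i&\text{when }Z_i=1.\end{cases}$$

Put $\chi_i=\mathbf 1\{\rho_i\le n^{-b'}\}$. As $\epsilon\le n^{-b'}$, the logarithm of this ratio is at most
$$(\epsilon+Z_i)\rho_i-Z_i\chi_i\ln(n^{b'}/2).$$
Summing over $i$ and using (10) gives
$$\ln(n^{b'}/2)\sum_iZ_i\chi_i\le B+2\ln n+\sum_i(\epsilon+Z_i)\rho_i.$$
The last sum has mean at most $2n\epsilon$, so it is $o(n\epsilon\ln n)$ w.h.p. The terms $(Z_i-\epsilon)\chi_i$ are martingale differences with total variance at most $n\epsilon$. Since $n\epsilon\to\infty$, their sum is $o(n\epsilon)$ w.h.p. Therefore, w.h.p.,
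$$\sum_i\chi_i\le(\beta/b'+o(1))\,n.\tag{11}$$

It remains to compare $\rho_i$ with $\pi_i$. Let $\rho_i'$ be the odds against the true $X_i$ given $(M,Y_{-i})$. The vector $Y_{>i}$ is obtained from $X_{>i}$ by independent noise, so $\rho_i$ is also the odds given $(M,Y_{-i},X_{>i})$. By Bayes' rule, $\rho_i$ is $\rho_i'$ times a likelihood ratio for $X_{>i}$. Consequently,
$$\mathbb E[\rho_i\mid M,Y_{-i},X_i]\le\rho_i'.$$
If $Z_i=0$, then
$$\pi_i=\frac{\epsilon+(1-\epsilon)\rho_i'}{1-\epsilon+\epsilon\rho_i'}\ge\min\{\rho_i',1\}.$$
The conditional Markov inequality now gives
$$\mathbb P(\pi_i<n^{-b},\ \chi_i=0)\le\epsilon+n^{b'-b}=o(1).$$
Together with (11), this shows that w.h.p. at most $(\beta/b'+o(1))n$ indices have $\pi_i<n^{-b}$. □

We also use a standard variance bound. If each $\psi_i$ is a function of row $i$ of $W(t)$, then
$$\operatorname{Var}\Big(\sum_i\psi_i\Big)\le2\sum_i\operatorname{Var}(\psi_i).\tag{12}$$
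Indeed, each nonconstant component of the orthogonal Hoeffding decomposition is indexed by a nonempty set of node pairs. Such a set is contained in at most two rows.

#### 1) The fast regime

Let $\beta=(1-\delta)\beta^*$, and choose $b\in(\beta,\beta^*)$. Then $b<\alpha\le I<D$ and $\mu(b)<1$.

The set $U=\{i:\pi_i\ge n^{-b}\}$ is independent of $W(t)$, and Lemma 4 gives $|U|\ge cn$ w.h.p. Given such a set, (3) shows that the number of $i\in U$ with $Ld_i\le-b\ln n$ has mean at least $n^{1-\mu(b)-o(1)}$. By (12) and Chebyshev's inequality, this number tends to infinity in probability.

Each such $i$ has $R_i\ge1$, so $\mathbb P(Y\mid M,A)\to0$ in probability. For any estimator and any $\theta>0$,
$$\mathbb P(\hat g=\pm Y)\le\mathbb P\big(\mathbb P(Y\mid M,A)>\theta\big)+2\theta.$$
Letting $n\to\infty$ and then $\theta\to0$ proves the claim.

#### 2) The slow regime

Fix $k_0$, and let $U_0=\{i:|d_i|\le k_0\}$. By (1) and (12), for each $|k|\le k_0$ the number of nodes with $d_i=k$ is w.h.p.
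$$(1+o(1))\frac{e^{Lk/2}\,n^{1-I}}{\sqrt{2\pi v\ln n}}.$$
Apart from their common term $W_{ij}$, the sums $d_i$ and $d_j$ are independent scores. The expected number of edges inside $U_0$ is thus $O(n^2ph_n^2)=o(nh_n)$.

Delete the endpoints of these edges to obtain a set $U$ with no internal edges. For $F\subseteq U$, the likelihood ratio of $Y^F$ to $Y$ is $\exp(-L\sum_{i\in F}d_i)$. Since $Y$ is uniform,
$$\frac1{\mathbb P(Y\mid A)}\ge\sum_{F\subseteq U}e^{-L\sum_{i\in F}d_i}=\exp\Big(\sum_{i\in U}\varphi(d_i)\Big).$$
For large enough $k_0$, it follows that w.h.p.
$$\mathbb P(Y\mid A)\le e^{-(1-\delta/3)nh_n}.$$

Let $r=\lfloor\delta nh_n/(3\ln(n+1))\rfloor$. Given $A$ and the fresh randomness, the tracker has at most $e^B$ possible outputs. The Hamming balls of radius $r$ around these outputs and their negatives contain at most
$$2e^B(n+1)^r\le2e^{(1-2\delta/3)nh_n}$$
vectors. Hence
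$$\mathbb P\big(N(t)\le r\big)\le o(1)+2e^{-\delta nh_n/3}\to0.\tag{13}$$
This completes the proof of Theorem 2. □

### C. Proofs of Theorems 3 and 4

The derivations of (6), (7), (9), and (13) did not use $\mu(\alpha)>1$.

The upper bound in Theorem 3 follows from (6) and (7) by letting $b$ increase to $\min\{\beta,\alpha\}$, with $\delta'$ small enough for each $b$. The upper bound in Theorem 4 for $\gamma>1$ is (9). For $\gamma<1$, the memoryless choice $x(t)=u(t)$ gives $\mathbb EN(t)=O(nh_n)$, and (13) gives the matching lower bound.

For the remaining lower bounds, consider guessing $Y_i$ from $(M,A,Y_{-i})$. Sampling from the posterior errs with probability $\mathbb E[R_i/(1+R_i)]$, which is at most twice the Bayes error. Every guess therefore errs with probability at least $\frac14\mathbb E\min\{1,R_i\}$.

For $j\ne i$, the product $\hat g_i\hat g_jY_j$ is such a guess. It is wrong for exactly $2N(n-N)$ ordered pairs $(i,j)$, where $N=N(t)$. Summing over pairs and using the independence of $\pi_i$ and $d_i$, we obtain for every $b>0$
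$$\mathbb EN(t)\ge\frac1{16}\,\mathbb E\min\{1,n^{-b}e^{-Ld_1}\}\sum_i\mathbb P(\pi_i\ge n^{-b}).\tag{14}$$

The expectation on the right is at least $n^{-\mu(b)-o(1)}$. For $b\le D$, this follows from (3). For $b>D$, the identity $\mathbb P(d_1=-k)=e^{-Lk}\mathbb P(d_1=k)$ bounds it below by $n^{-b}\,\mathbb P(Ld_1\le b\ln n)$. This equals $(1-o(1))n^{-\mu(b)}$, because $Ld_1/\ln n\to D$ in probability.

Given $(M,Y_{-i})$, each value of $Y_i$ has probability at least $\epsilon$. Thus $\pi_i\ge n^{-\alpha}$ always. Taking $b=\alpha$ in (14) gives $\mathbb EN(t)\ge n^{1-\mu(\alpha)-o(1)}$ for any amount of memory. This completes Theorem 4 and the case $\beta\ge\alpha$ of Theorem 3.

If $\beta<\alpha\le I$, Lemma 4 and (14) give $\mathbb EN(t)\ge n^{1-\mu(b)-o(1)}$ for every $b\in(\beta,\alpha)$. Letting $b$ decrease to $\beta$ completes Theorem 3. □

## VI. Conclusions

The memory needed for exact recovery in the first-order dynamic binary CBM has a sharp threshold, attainable in polynomial time without access to any true label. If flips are more frequent than single-snapshot errors, it is optimal to store a sketch of block parities, and the error exponent varies continuously with the memory. Otherwise it is optimal to store fingerprints of the estimated labels, and the exponent jumps at the threshold. Label processes of higher order and unknown model parameters are not covered by these results.
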